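# An Instance-by-Instance Study of Branch-and-Cut for Cardinality Constrained Packing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A cardinality constrained packing problem is a linear program with nonnegative data in which at most $K$ of the $n$ variables may be positive. De Farias and Nemhauser proposed solving it by branch-and-cut without auxiliary 0-1 variables, and asked for better ways to lift, separate, and branch. For every instance, we bound from both sides what such improvements can achieve. We allow arbitrary branching on the set of positive variables and any number of cuts, each derived from $r$ aggregated rows, and we count only the leaves of the tree.

Our benchmark is the relaxation in which $\lambda K$ variables may be positive. For $\lambda\ge2$, its bound can be matched by a tree whose number of leaves has logarithm $O(K\lambda^{1-r}\log(en/K)+\log n)$. For fixed $r$ and profits at most 1, improving on it by a fixed multiple of $K$ forces that logarithm to be $\Omega(K(\lambda\log\lambda)^{-r-3})-O(1)$.

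Consequently, whenever $n=O(K)$ and the root gap is $\Omega(K)$, closing a fixed fraction of the gap takes $2^{\Omega(K)}$ leaves for fixed $r$. Polynomially many leaves close almost none of it if $r=o(\log K)$, and can close almost all of it if $r=\omega(\log K)$. On the same instances, for fixed $r$, closing a fixed fraction with polynomially many leaves and cuts requires $\Omega(K/\log K)$ auxiliary variables, however they encode the set of positive variables.

**Keywords:** cardinality constrained programming, branch-and-cut, multi-row cuts, lower bounds

## 1 Introduction

Fix integers $n>K\ge1$, put $N=\{1,\dots,n\}$, and write $\operatorname{supp}(x)=\{j\in N:x_j\ne0\}$. The *cardinality constrained optimization problem* (CCOP) is

$$\max\{cx:\ Ax\le b,\ x\in[0,1]^n,\ |\operatorname{supp}(x)|\le K\},$$

where $A$ has $m\ge1$ rows. Our standing assumptions are:

1. $A\ge0$ and $b>0$;
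2. $a_{ij}\le b_i$ for all $i,j$;
3. $0\le c_j\le1$ for all $j$.

Assumption 1 restricts us to packing problems. The other two are then obtained by tightening the upper bounds, scaling, and discarding variables of negative profit. Let

$$P=\Big\{x\in[0,1]^n:\ Ax\le b,\ \sum_{j\in N}x_j\le K\Big\},\qquad z^{LP}=\max\{cx:x\in P\},$$

and for $\lambda\ge1$ let

$$z(\lambda)=\max\{cx:\ x\in P,\ |\operatorname{supp}(x)|\le\lambda K\}.$$

As $\lambda$ grows, $z(\lambda)$ rises from the optimal value $z^*=z(1)$ to $z^{LP}$. We call $z^{LP}-z^*$ the *root gap*.

The usual mixed-integer programming (MIP) model of CCOP has 0-1 variables $y_j$ with $x_j\le y_j$ and $\sum_jy_j\le K$. An alternative, going back to Beale and Tomlin [5] and developed in [6, 11], omits $y$ and enforces the combinatorial constraint by branching. De Farias and Nemhauser [12] strengthened it with lifted cover inequalities for single rows, and obtained better computational results than with the MIP model. They asked how to lift and separate such inequalities efficiently, and whether one can branch better than Bienstock [6] does. Later, Kim, Tawarmalani, and Richard [17] derived cuts for CCOP from the simplex tableau.

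Behind these questions is a more basic one: how strong can the method be on a given instance, if all its choices are made optimally? Let $Z(r,L)$ be the best upper bound on $z^*$ provable by a tree with at most $L$ leaves. The tree may branch on the support in any way. It may add any number of rounds of cuts, each derived from $r$ aggregated rows of the current LP. Section 2 gives the formal definition, and we take $1\le r\le K$ throughout. The method of [12] has $r=1$.

**Theorem 1** *The following hold for every instance satisfying Assumptions 1–3 and every $\lambda>1$.*

*(i) Let $0<\varepsilon\le1/5$ and*

$$\Lambda=2400\,\lambda\,\varepsilon^{-4}\ln(\lambda/\varepsilon).\tag{1}$$

*Then, for every $L\ge1$,*

$$Z(r,L)\ \ge\ (1-5\varepsilon)\,z(\lambda)-\varepsilon^{-1}\Lambda^{r+3}\ln(L/\varepsilon).$$

*(ii) If*

$$\ln L\ \ge\ \frac{3\lambda K\ln(en/K)}{\lambda^r-1}+\ln(3n),$$

*then $Z(r,L)\le z(\lambda)$.*

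Thus, for fixed $r$ and up to an error of $O(\varepsilon K)$, the best tree behaves like a relaxation of the cardinality from $K$ to $\lambda K$. Apart from constants and logarithms, the corresponding value of $\ln L$ lies between $K\lambda^{-r-3}$ and $K\lambda^{-r+1}$. The data $A,b,c$ enter only through the function $z$.

Exponential or subexponential lower bounds for branch-and-cut and for general branching are known on particular families of instances [9, 10, 13, 14, 15]. The Helly-type bound in [4] is more general, but never exceeds the number of constraints. Closest in spirit is a theorem of Bodur, Del Pia, Dey, Molinaro, and Pokutta [8]: on every packing integer program satisfying Assumption 2, $r$-row aggregation cuts need at least $\log(z^{LP}/z^*)/\log(r+1)$ rounds to reach the integer hull. That result does not involve branching. To our knowledge, Theorem 1 is the first for CCOP that turns a large gap, on any instance, into an exponential bound on the tree, and it does so with unlimited rounds of cuts.

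The results are asymptotic, and we have not optimized the constants. They do not conflict with the experiments in [12]. There $m$ is much smaller than $K$, and rounding down an optimal vertex of $P$ shows that the root gap is at most $m+1$. Also, the trees in part (ii) may use exponentially many cuts. They show that part (i) is nearly sharp, but they do not give an efficient algorithm.

Section 2 defines the model and gives some elementary bounds. Section 3 proves part (i). Section 4 proves part (ii) and derives a threshold at $r\approx\log K$. Section 5 extends the lower bound to formulations with auxiliary variables, and Section 6 lists open questions.

## 2 Certificates and Elementary Bounds

In this section we define $Z(r,L)$, identify points that cuts cannot remove, and record some properties of $z(\lambda)$.

Let $\mathcal K$ be the family of subsets of $N$ with at most $K$ elements. For $\mathcal Y\subseteq\mathcal K$, put

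$$X(\mathcal Y)=\{x\in[0,1]^n:\ \operatorname{supp}(x)\subseteq Y\text{ for some }Y\in\mathcal Y\}.$$

**Definition** *Let $Q$ be a polyhedron. A linear inequality is an $r$-row cut for $(\mathcal Y,Q)$ if there are at most $r$ linear inequalities, valid for $Q$, such that every point of $X(\mathcal Y)$ satisfying them also satisfies the cut.*

*An $r$-row certificate for $\gamma$ with $L$ leaves consists of families $\mathcal Y_1,\dots,\mathcal Y_L$ whose union is $\mathcal K$, and a finite sequence of inequalities for each family. The sequence for $\mathcal Y_v$ is added, one inequality at a time, to $P\cap\{x:cx\ge\gamma\}$. Each inequality must be an $r$-row cut for $\mathcal Y_v$ and the current polyhedron, and the final polyhedron must be empty.* □

A certificate shows that $z^*<\gamma$. We define $Z(r,L)$ as the infimum of the values $\gamma$ that have an $r$-row certificate with at most $L$ leaves. Hence $z^*\le Z(r,L)\le z^{LP}$.

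Placing all cuts at the leaves loses nothing, since a cut generated at a node can be generated again at its descendants. The definition includes the following.

- *Bienstock's branching.* A node with up-branched set $U$ and down-branched set $D$ has $\mathcal Y=\{Y\in\mathcal K:U\subseteq Y,\ Y\cap D=\emptyset\}$. Its constraints $x_j=0$, $j\in D$, and $\sum_{j\notin U}x_j\le K-|U|$ hold on $X(\mathcal Y)$.
- *Every valid inequality for a cardinality constrained knapsack polytope.* These are 1-row cuts. The knapsack row may aggregate original rows, earlier cuts, and the objective cutoff, and may have coefficients of either sign.
- *Branch-and-bound on the MIP model, with arbitrary disjunctions on $y$.* The 0-1 vectors at a leaf form a family $\mathcal Y$. The projection of the leaf's LP contains $P\cap\operatorname{conv}X(\mathcal Y)$, which is obtained by cuts that use no rows.

The definition does not include branching on the values of linear forms in $x$, or dominance and symmetry arguments.

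**Definition** *A point $q\in\mathbb R^n$ is $s$-hidden by $\mathcal Y$ if, for every linear map $T:\mathbb R^n\to\mathbb R^s$, there is $x\in X(\mathcal Y)$ with $Tx=Tq$.* □

**Lemma 1** *Suppose that $q\in P$ is $(r+1)$-hidden by one of the families of an $r$-row certificate for $\gamma$. Then $\gamma>cq$.*

**Proof** Otherwise $q$ lies in the initial polyhedron of that family $\mathcal Y$. Suppose it lies in the current polyhedron. Let $T$ consist of the left-hand sides of the next cut and of the rows from which it is derived, and take $x\in X(\mathcal Y)$ with $Tx=Tq$. Since $q$ satisfies the rows, so does $x$. Hence $x$ satisfies the cut, and so does $q$. By induction the final polyhedron contains $q$, a contradiction. □

This already limits what cuts can do at the root.

**Proposition 1** $Z(r,1)\ge(1-r/K)\,z^{LP}$.

**Proof** Let $q$ be $1-r/K$ times an optimal solution of the LP. Given $T$ with $r+1$ rows, take a vertex $x$ minimizing $\sum_jx_j$ over $\{x\in[0,1]^n:Tx=Tq\}$. Then $\sum_jx_j\le K-r$, and at most $r+1$ components are fractional. If any component is fractional, at most $K-r-1$ are equal to 1. In either case $|\operatorname{supp}(x)|\le K$. So $q$ is $(r+1)$-hidden by $\mathcal K$, and Lemma 1 applies. □

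**Example 1** Let $m$ be even, $n=2m$, $K=3m/2$, and $c_j=1$ for all $j$, with rows

$$x_{2i-1}+x_{2i}\le\tfrac32,\qquad i=1,\dots,m.$$

Then $z^{LP}=K$. A pair with $k$ positive variables contributes at most $(1+k)/2$, with equality possible for $k=1,2$. Hence $z^*=(m+K)/2=5K/6$. By Proposition 1, no number of rounds of knapsack cuts brings the root bound below $K-1$. □

**Proposition 2** *(i) $z(\lambda)\le\lambda z^*$.*

*(ii) If $\lambda K\ge\min\{n,K+m+1\}$, then $z(\lambda)=z^{LP}$.*

*(iii) If $0<\varepsilon\le1/3$ and $\lambda\ge4\varepsilon^{-2}\ln(m+3)$, then $z(\lambda)\ge(1-2\varepsilon)z^{LP}$.*

**Proof** For (i), take a point attaining $z(\lambda)$ and keep the $K$ components with largest $c_jx_j$. For (ii), a vertex of $P$ has at most $m+1$ fractional components and at most $K$ components equal to 1.

For (iii) we use randomized rounding [19], and we may assume $z^{LP}>0$. Let $x$ be optimal for the LP and put $\eta=\varepsilon^2/(3\ln(m+3))$. Independently replace each $x_j<\eta$ by $\eta$ with probability $x_j/\eta$, and by 0 otherwise. Call the result $x'$.

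Divide each of the $m+1$ rows of $P$ by its right-hand side, and divide the objective by $z^{LP}$. All coefficients then lie in $[0,1]$, because $P$ contains the unit vectors. By the Chernoff bounds, a given row exceeds $1+\varepsilon$ at $x'$ with probability at most $e^{-\varepsilon^2/(3\eta)}=1/(m+3)$. The same bound holds for the probability that the objective is below $1-\varepsilon$.

Some outcome avoids these $m+2$ events. For this outcome, $x'/(1+\varepsilon)$ lies in $P$, has value at least $(1-2\varepsilon)z^{LP}$, and has at most $(1+\varepsilon)K/\eta\le\lambda K$ positive components. □

## 3 Points That Survive All Cuts

In this section we prove Theorem 1(i). We first construct a family of supports that hides a point and whose size does not depend on $n$. We then show that some leaf contains a copy of this whole family, once a few variables are deleted.

### 3.1 Sections of the Cube

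Let $\Omega$ be a finite set, $\pi\in(0,1)^\Omega$, and $T$ a matrix of rank $s$ with $s$ rows and columns $T_l$, $l\in\Omega$. Put

$$F=\{\xi\in[0,1]^\Omega:T\xi=T\pi\}.$$

A *feasible basis* is a pair $(J,D)$ of disjoint subsets of $\Omega$ such that $|J|=s$, the submatrix $T_J$ is nonsingular, and some $\xi\in F$ equals 1 on $D$ and 0 outside $J\cup D$. Its *weight* is

$$w(J,D)=\prod_{l\in D}\pi_l\prod_{l\notin J\cup D}(1-\pi_l).$$

Bárány and Lovász [3] showed that a generic central section of the cube of codimension $s$ has at least $2^{|\Omega|-s}$ vertices. In our terms, the total weight is at least 1 when $\pi$ is the center. We need a bound for arbitrary $\pi$.

**Lemma 2** *The total weight of the feasible bases is at least $2^{-s}$.*

**Proof** Choose independent costs $\theta_l$ with distribution functions

$$\varphi_l(u)=\frac{\pi_le^u}{1-\pi_l+\pi_le^u},$$

and minimize $\theta\xi$ over $F$. Some feasible basis satisfies the reduced cost conditions for optimality. It therefore suffices to show that a given feasible basis $(J,D)$, with basic solution $\xi$, satisfies them with probability at most $2^sw(J,D)$.

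Condition on $\theta_J$, and let $u$ be the vector in the row space of $T$ with $u_J=\theta_J$. The conditions are $\theta_l\le u_l$ for $l\in D$ and $\theta_l\ge u_l$ for $l\notin J\cup D$. Since $1-\pi_l+\pi_le^{u_l}\ge e^{\pi_lu_l}$,

$$\varphi_l(u_l)\le\pi_le^{(1-\pi_l)u_l},\qquad 1-\varphi_l(u_l)\le(1-\pi_l)e^{-\pi_lu_l}.$$

Also $u(\xi-\pi)=0$. So the conditional probability is at most

$$w(J,D)\exp\Big(\sum_{l\notin J}u_l(\xi_l-\pi_l)\Big)=w(J,D)\prod_{l\in J}e^{\theta_l(\pi_l-\xi_l)}.$$

It remains to show that each factor in the last product has expectation at most 2. We drop the index $l$. By convexity we may take $\xi\in\{0,1\}$. The variable $U=\varphi(\theta)$ is uniform on $(0,1)$, and $e^\theta=\frac{1-\pi}{\pi}\cdot\frac U{1-U}$. For $\xi=0$,

$$\mathbb E\,e^{\pi\theta}\le\Big(\frac{1-\pi}\pi\Big)^{\pi}\int_0^1(1-U)^{-\pi}\,dU=\pi^{-\pi}(1-\pi)^{-(1-\pi)}\le2.$$

The case $\xi=1$ follows by exchanging $\pi$ with $1-\pi$ and $U$ with $1-U$. □

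### 3.2 A Small Family of Supports

Let $s\ge2$ and $0<\eta\le\varepsilon\le1/5$. The *levels* are the integers $t\ge0$ for which $\rho_t=\eta(1+\varepsilon)^t$ is less than 1. There are at most $1/(\varepsilon\eta)\le\eta^{-2}$ levels. Put

$$G=36\,s\,\varepsilon^{-2}\ln(1/\eta).$$

Let $\Omega$ be a disjoint union of sets $\Omega_t$, one for each level, with $|\Omega_t|=\lceil G/\rho_t\rceil$. Define $\pi_l=\rho_t$ for $l\in\Omega_t$, and let $M=|\Omega|$. Summing a geometric series gives

$$G\le M\le\frac{3G}{\varepsilon\eta}=\frac{108\,s\ln(1/\eta)}{\varepsilon^3\eta}.\tag{2}$$

Call $W\subseteq\Omega$ *balanced* if $|W\cap\Omega_t|\le(1+\varepsilon)\rho_t|\Omega_t|$ for every level $t$. Call it *good for $T$* if $T\xi=T\pi$ for some $\xi\in[0,1]^\Omega$ with support in $W$.

We use Warren's theorem [21] in the form given in [1]: $p$ real polynomials of degree at most $k$ in $v\le p$ variables take at most $(8ekp/v)^v$ sign vectors in $\{-,0,+\}^p$.

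**Lemma 3** *There is a family $\mathcal W$ of balanced sets, with*

$$|\mathcal W|\le\Big(\frac{2400\ln(1/\eta)}{\varepsilon^3\eta}\Big)^{s+2},$$

*that contains a good set for every linear map $T:\mathbb R^\Omega\to\mathbb R^s$.*

**Proof** By enlarging the row space we may assume that $T$ has rank $s$. Let $\mu$ be the distribution of a set that contains each $l$ independently with probability $\pi_l$. We first show that, for each $T$,

$$\mu(\text{good and balanced})\ge\delta:=\tfrac12(4eM/s)^{-s}.\tag{3}$$

If $(J,D)$ is a feasible basis, then $W=J\cup D$ is good and $w(J,D)=\mu(W)/\prod_{l\in J}\pi_l$. Put $\sigma(W)=\sum_{l\in W}1/\pi_l$. The bases with a given union $W$ have total weight at most

$$\mu(W)\,\sigma(W)^s/s!\le\mu(W)\,(e\sigma(W)/s)^s.$$

We have $\sigma(W)\le M/\eta$ always, and $\sigma(W)\le2M$ if $W$ is balanced. So Lemma 2 gives

$$1\le(4eM/s)^s\,\mu(\text{good and balanced})+\big(2eM/(s\eta)\big)^s\,\mu(\text{not balanced}).\tag{4}$$

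By the Chernoff bound, $\mu(\text{not balanced})\le\eta^{-2}e^{-\varepsilon^2G/3}=\eta^{12s-2}\le\eta^{10s}$. By (2), $2eM/(s\eta)\le588\,\eta^{-5}\ln(1/\eta)$. The last term of (4) is thus at most $(588\,\eta^5\ln(1/\eta))^s$, which is less than $1/2$ for $\eta\le1/5$. This proves (3).

Next we count the different families of good sets that arise as $T$ varies. By separation, $W$ is good if and only if

$$v\cdot T\pi\le\sum_{l\in W}\max\{v\cdot T_l,0\}=\max_{D\subseteq W}v\cdot T\mathbf 1_D\qquad\text{for all }v\in\mathbb R^s.$$

The hyperplanes $v\cdot T_l=0$, $l\in\Omega$, divide $\mathbb R^s$ into pointed cones, and both sides are linear on each cone. So it suffices to test the extreme rays. Each such ray is orthogonal to $s-1$ independent columns $T_I$, and the functional it defines is a multiple of $\det(T_I,\cdot)$.

Hence $W$ is good if and only if, for every $I\subseteq\Omega$ of size $s-1$ and each choice of sign, some $D\subseteq W$ satisfies

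$$\pm\det\big(T_I,\ T(\pi-\mathbf 1_D)\big)\le0.$$

The family of good sets is therefore determined by the signs of at most $4^M$ polynomials of degree at most $s$ in the $sM$ entries of $T$. Since $M\ge\max\{s,8e\}$, Warren's theorem leaves at most $(8e4^M/M)^{sM}\le4^{sM^2}$ possible families.

We finish by sampling, as in the construction of epsilon-nets [16]. Draw $\lceil2sM^2/\delta\rceil$ independent sets from $\mu$, and let $\mathcal W$ consist of the balanced ones. By (3), $\mathcal W$ misses a given family of good sets with probability at most $e^{-2sM^2}<4^{-sM^2}$. So some outcome meets all the families. Finally, using $s^3\le2^{s+2}$,

$$|\mathcal W|\le5s^3(M/s)^2(4eM/s)^s\le(8eM/s)^{s+2},$$

and (2) gives the stated bound. □

### 3.3 The Lower Bound

The next lemma uses Marton's coupling argument [18].

**Lemma 4** *Let $\mu$ be the distribution of a subset of a finite set $V$ that contains each $j$ independently with probability $p_j\in(0,1)$, and suppose $\mu(\mathcal Y)>0$. Let $R$ contain each $j$ independently with probability $p'_j\le p_j/(1+\varepsilon)$, where $\varepsilon>0$. Then*

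$$\mathbb E\min_{Y\in\mathcal Y}|R\setminus Y|\le\varepsilon^{-1}\ln\frac1{\mu(\mathcal Y)}.$$

**Proof** Generate $Y$ from $\mu$ conditioned on $\mathcal Y$, one element at a time. Let $\nu_j$ be the probability that $j\in Y$, given the earlier decisions. Using independent uniform variables $U_j$, put $j$ in $Y$ if $U_j\le\nu_j$ and in $R$ if $U_j\le p'_j$. Then

$$\mathbb E|R\setminus Y|=\sum_j\mathbb E\max\{p'_j-\nu_j,0\}.$$

Let $\mathrm{kl}(\nu,p)=\nu\ln\frac\nu p+(1-\nu)\ln\frac{1-\nu}{1-p}\ge0$. The chain rule for relative entropy gives $\sum_j\mathbb E\,\mathrm{kl}(\nu_j,p_j)=\ln(1/\mu(\mathcal Y))$. Nonnegativity of $\mathrm{kl}(\nu,\tilde p)$, for $\tilde p=pe^{-\varepsilon}/(1-p+pe^{-\varepsilon})$, gives

$$\mathrm{kl}(\nu,p)\ge-\varepsilon\nu-\ln(1-p+pe^{-\varepsilon})\ge-\varepsilon\nu+p(1-e^{-\varepsilon})\ge\varepsilon\Big(\frac p{1+\varepsilon}-\nu\Big).$$

Thus $\max\{p'_j-\nu_j,0\}\le\mathrm{kl}(\nu_j,p_j)/\varepsilon$. Summing over $j$ completes the proof. □

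We can now prove the main structural result. It does not involve $A$, $b$, or $c$.

**Theorem 2** *Let $\lambda\ge1$, $0<\varepsilon\le1/5$, and let $\Lambda$ be given by (1). Let $\bar x\in[0,1]^n$ satisfy $\sum_j\bar x_j\le K$ and $|\operatorname{supp}(\bar x)|\le\lambda K$. If $\mathcal Y_1\cup\dots\cup\mathcal Y_L=\mathcal K$, then there are an index $v$ and a set $B\subseteq N$, with*

$$|B|\le\varepsilon^{-1}\Lambda^{r+3}\ln(L/\varepsilon),$$

*such that $\mathcal Y_v$ $(r+1)$-hides every $q$ that vanishes on $B$ and satisfies $0\le q\le(1-5\varepsilon)\bar x$.*

**Proof** Apply Lemma 3 with $s=r+1$ and $\eta=\varepsilon/\lambda$, so that $|\mathcal W|\le\Lambda^{r+3}$. Let $V=\operatorname{supp}(\bar x)$. For $j\in V$, let $t(j)$ be the least $t\ge0$ with $\rho_t\ge(1-5\varepsilon)\bar x_j$. Then

$$\rho_{t(j)}\le\eta+(1-4\varepsilon)\bar x_j\le1-3\varepsilon.$$

So $t(j)$ is a level, and $\sum_{j\in V}\rho_{t(j)}\le(1-3\varepsilon)K$.

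Put $p_j=(1+\varepsilon)^2\rho_{t(j)}$. Since $(1+\varepsilon)^2(1-3\varepsilon)\le1-\varepsilon$, we have $p_j<1$ and $\sum_{j\in V}p_j\le(1-\varepsilon)K$. Let $\mu$ be the corresponding product distribution on subsets of $V$. Markov's inequality gives $\mu(\mathcal K)\ge\varepsilon$. Choose $v$ with $\mu(\mathcal Y_v)\ge\varepsilon/L$.

Assign to each $j\in V$, independently, a uniformly random element $\ell(j)\in\Omega_{t(j)}$. For $W\in\mathcal W$, let $R_W=\{j\in V:\ell(j)\in W\}$. Because $W$ is balanced, $R_W$ contains each $j$ independently with probability at most $(1+\varepsilon)\rho_{t(j)}=p_j/(1+\varepsilon)$. By Lemma 4 and linearity of expectation, we can fix $\ell$ and sets $Y_W\in\mathcal Y_v$ such that

$$\sum_{W\in\mathcal W}|R_W\setminus Y_W|\le|\mathcal W|\,\varepsilon^{-1}\ln(L/\varepsilon).$$

Let $B=\bigcup_{W\in\mathcal W}(R_W\setminus Y_W)$.

Now take $q$ as in the statement and a linear map $T:\mathbb R^n\to\mathbb R^{r+1}$. Define the linear map $E:\mathbb R^\Omega\to\mathbb R^n$ by

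$$(E\xi)_j=\begin{cases}q_j\,\xi_{\ell(j)}/\rho_{t(j)}&\text{if }j\in V\\0&\text{otherwise.}\end{cases}$$

Then $E\pi=q$. Some $W\in\mathcal W$ is good for $TE$, so $TE\xi=TE\pi$ for some $\xi\in[0,1]^\Omega$ with support in $W$. Put $x=E\xi$. Then $Tx=Tq$, and $x\in[0,1]^n$ because $q_j\le\rho_{t(j)}$. Also $\operatorname{supp}(x)\subseteq R_W\setminus B\subseteq Y_W$. Hence $x\in X(\mathcal Y_v)$. □

**Proof of Theorem 1(i)** Let $\bar x$ attain $z(\lambda)$, and apply Theorem 2 to the families of a certificate for $\gamma$. Let $q$ equal 0 on $B$ and $(1-5\varepsilon)\bar x$ elsewhere. Assumption 1 gives $q\in P$, and Assumption 3 gives $cq\ge(1-5\varepsilon)z(\lambda)-|B|$. By Lemma 1, $\gamma>cq$. □

## 4 Trees That Nearly Match the Lower Bound

In this section we prove Theorem 1(ii) and compare the two bounds. Given a family $\mathcal H$ of $r$-element subsets of $N$, call a set *free* if it contains no member of $\mathcal H$. The following lemma is a form of Balas's sequential convexification of facial disjunctions [2].

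**Lemma 5** *Suppose that every free set has at most $\lambda K$ elements, and let $\mathcal Y$ consist of the free members of $\mathcal K$. If $\gamma>z(\lambda)$, then finitely many $r$-row cuts for $\mathcal Y$ make $P\cap\{x:cx\ge\gamma\}$ empty.*

**Proof** We process the sets $H\in\mathcal H$ in turn. Let $Q$ be the current polytope, and let $Q'$ be the convex hull of those vertices of $Q$ that have $x_j=0$ for some $j\in H$. Let $\alpha x\le\beta$ belong to a finite description of $Q'$, where we use $0\le-1$ if $Q'$ is empty.

For sufficiently large $\omega$, the $r$ inequalities

$$\alpha x-\omega x_j\le\beta,\qquad j\in H,$$

hold at every vertex of $Q$, and so are valid for $Q$. Every point of $X(\mathcal Y)$ has $x_j=0$ for some $j\in H$. Hence $\alpha x\le\beta$ is an $r$-row cut, and finitely many such cuts replace $Q$ by $Q'$.

Passing from $Q$ to $Q'$ creates no new vertices. A vertex remaining at the end would therefore be a point of $P$ with free support and value at least $\gamma>z(\lambda)$. No such point exists. □

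**Proof of Theorem 1(ii)** Let $K'=\lfloor\lambda K\rfloor+1$, so that $\lambda K<K'\le2\lambda K$. If $K'>n$, then $z(\lambda)=z^{LP}$ and there is nothing to prove. Otherwise put

$$\kappa=\binom Kr,\qquad\kappa'=\binom{K'}r,\qquad\tau=\frac{\ln\big(2\binom n{K'}\big)}{\kappa'-\kappa}.$$

Since $\kappa'\ge\lambda^r\kappa$ and $\binom n{K'}\le(en/K)^{K'}$,

$$\tau\kappa\le\frac{3\lambda K\ln(en/K)}{\lambda^r-1}.\tag{5}$$

Form $\mathcal H$ by including each $r$-element set independently with probability $1-e^{-\tau}$. A given $K$-element set $Y$ is free with probability $e^{-\tau\kappa}$. Conditioned on this event, a given $K'$-element set is free with probability at most $e^{-\tau(\kappa'-\kappa)}=1/\big(2\binom n{K'}\big)$. So with probability at least $e^{-\tau\kappa}/2$, the set $Y$ is free and no $K'$-element set is free.

Draw $\lceil2ne^{\tau\kappa}\rceil$ independent families, which is at most $L$ by (5). Discard those that have a free set of size $K'$. The probability that $Y$ is free for none of the remaining families is at most $e^{-n}$. There are fewer than $2^n$ choices of $Y$. Hence, for some outcome, every member of $\mathcal K$ is free for a remaining family. Lemma 5 now gives a certificate for every $\gamma>z(\lambda)$. □

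The next example shows that the exponent $r+3$ in Theorem 1(i) cannot be replaced by a number smaller than $r-1$.

**Example 2** Let $w\ge8$ be an integer. Take $g$ blocks of $w^2$ variables, and require any $w$ variables of a block to sum to at most 1. Let $K=gw$ and $c_j=1$ for all $j$. The point with all components $1/w$ shows that $z(w)=K$. A block with $k$ positive variables contributes at most $1+k/w$, so $z(w/4)\le3K/8$.

Let $L$ be the least number of leaves in an $r$-row certificate for $K/2$. Apply Theorem 1(i) with $\lambda=w$ and $\varepsilon=1/20$, and Theorem 1(ii) with $\lambda=w/4$. For $g$ large in terms of $r$ and $w$,

$$\frac{C_1K}{(w\ln w)^{r+3}}\le\ln L\le\frac{C_2K\ln w}{w^{r-1}},$$

where $C_1,C_2>0$ depend only on $r$. □

We can also state the lower bound without reference to $z(\lambda)$.

**Corollary 1** *For each $r$ and $\theta\in(0,1)$ there is $C>0$ with the following property. On every instance satisfying Assumptions 1–3, an $r$-row certificate for $(1-\theta)z^{LP}$ has at least*

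$$\frac\theta{14}\exp\Big(\frac{C\,z^{LP}}{(\lambda_0\ln\lambda_0)^{r+3}}\Big)$$

*leaves, where $\lambda_0=2+\min\{m/K,\ n/K,\ \ln m\}$.*

**Proof** Take $\varepsilon=\theta/14$ and $\lambda=4\varepsilon^{-2}\lambda_0$. Proposition 2 gives $z(\lambda)\ge(1-2\varepsilon)z^{LP}$. Theorem 1(i) then gives $\ln(L/\varepsilon)\ge\theta\varepsilon z^{LP}/(2\Lambda^{r+3})$. For fixed $\theta$, we have $\Lambda=O(\lambda_0\ln\lambda_0)$. □

**Corollary 2** *Consider any sequence of instances satisfying Assumptions 1–3 with $K\to\infty$, $n\le K^{O(1)}$, and $\min\{m,n\}=O(K)$.*

*(i) If $r$ is fixed and $\ln L=o(K)$, then $Z(r,L)=z^{LP}-o(K)$.*

*(ii) If $r=o(\log K)$ and $\ln L\le K^{1-\Omega(1)}$, then $Z(r,L)=z^{LP}-o(K)$.*

*(iii) If $r=\omega(\log K)$, then $Z(r,4n)\le(1+o(1))z^*$.*

**Proof** By Proposition 2(ii), $z(\lambda)=z^{LP}\le K$ for a constant $\lambda>1$. For fixed $\varepsilon$, the hypotheses of (i) and (ii) each give $\Lambda^{r+3}\ln(L/\varepsilon)=o(K)$. So $z^{LP}-Z(r,L)\le5\varepsilon K+o(K)$, and $\varepsilon$ is arbitrary.

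For (iii), fix any $\lambda>1$. The fraction in Theorem 1(ii) tends to 0. Thus eventually $Z(r,4n)\le z(\lambda)\le\lambda z^*$. □

## 5 Formulations with Few Auxiliary Variables

Additional variables can make cuts stronger [7], and the full MIP model is not subject to Theorem 1(i). In this section we show that a small number of auxiliary variables does not remove the obstruction.

As in Vielma's embedding formulations [20], let $h:\mathcal K\to\mathbb R^d$ be an arbitrary *encoding* of the supports. It may depend on the instance. Put

$$X_h(\mathcal Y)=\{(x,h(Y)):\ Y\in\mathcal Y,\ x\in[0,1]^n,\ \operatorname{supp}(x)\subseteq Y\}.$$

Define certificates in the variables $(x,y)$ as before, with $X_h$ in place of $X$ and with initial polyhedron $(P\cap\{x:cx\ge\gamma\})\times\mathbb R^d$. The inequalities of the formulation that involve $y$ count as cuts. The *size* of a certificate is its number of leaves plus the total length of its sequences of cuts. In the MIP model, $d=n$ and $h(Y)$ is the incidence vector of $Y$.

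**Theorem 3** *Let the instance, $\lambda$, $\varepsilon$, and $\Lambda$ be as in Theorem 1(i). If $\gamma$ has an $r$-row certificate of size at most $L$ for some encoding in $\mathbb R^d$, then*

$$\gamma>(1-6\varepsilon)\,z(\lambda)-(3d+1)\,\varepsilon^{-1}\Lambda^{r+3}\ln(nL/\varepsilon).$$

**Proof** Let $\bar x$ attain $z(\lambda)$, and put $\bar q=(1-5\varepsilon)\bar x$ and $\delta=\varepsilon/(2L)$. Write the cuts as $\alpha^ix\le\beta_i(y)$, with $\beta_i$ affine. For each cut define the set of thresholds

$$\Theta_i=\{k\delta|\alpha^i_j|\bar q_j:\ j\in N,\ k\in\mathbb Z,\ |k|\le\lceil n/\delta\rceil\}.$$

The number $p$ of affine functions $\beta_i-\theta$, with $\theta\in\Theta_i$, is at most $5n^2L^2/\varepsilon$. By the standard bound for hyperplane arrangements, they take at most $(2p+1)^d\le(nL/\varepsilon)^{3d}$ sign vectors on $\mathbb R^d$.

Split each family of the certificate according to the sign vector at $h(Y)$. This gives a cover of $\mathcal K$ by at most $L(nL/\varepsilon)^{3d}$ families. Applying Theorem 2 to this cover yields a nonempty family $\mathcal Y'$, contained in some $\mathcal Y_v$, and a set $B$ with

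$$|B|\le(3d+1)\,\varepsilon^{-1}\Lambda^{r+3}\ln(nL/\varepsilon).$$

Set $q_j=0$ for $j\in B$. For $j\notin B$, choose $q_j$ independently and uniformly in $[(1-\varepsilon)\bar q_j,\bar q_j]$. Every outcome lies in $P$, is $(r+1)$-hidden by $\mathcal Y'$, and satisfies $cq\ge(1-6\varepsilon)z(\lambda)-|B|$.

Call a cut *undecided* if it holds at some, but not all, of the points $(q,h(Y))$, $Y\in\mathcal Y'$. For cut $i$, let $a=\max_{j\notin B}|\alpha^i_j|\bar q_j$, with $a=0$ if $B=N$. If $a=0$, then $\alpha^iq=0\in\Theta_i$, and the cut is not undecided.

If $a>0$, then $|\alpha^iq|\le na$. By the choice of thresholds, the values $\beta_i(h(Y))$, $Y\in\mathcal Y'$, are all greater than $na$, all less than $-na$, or all in one closed interval of length $\delta a$. The cut can be undecided only in the last case, and only if $\alpha^iq$ falls in that interval. One of the independent terms of $\alpha^iq$ is uniform on an interval of length $\varepsilon a$. So this happens with probability at most $\delta/\varepsilon=1/(2L)$. We may therefore fix $q$ so that no cut is undecided.

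Suppose that $\gamma\le cq$. Then all the points $(q,h(Y))$, $Y\in\mathcal Y'$, lie in the initial polyhedron of leaf $v$. Assume that they lie in the current polyhedron. Let $T$ consist of the coefficients of $x$ in the next cut and in the rows from which it is derived. Since $q$ is hidden, there are $Y\in\mathcal Y'$ and $x\in[0,1]^n$ with $\operatorname{supp}(x)\subseteq Y$ and $Tx=Tq$.

The point $(x,h(Y))\in X_h(\mathcal Y_v)$ satisfies the rows, because $(q,h(Y))$ does. Hence it satisfies the cut, and so does $(q,h(Y))$. As the cut is not undecided, it holds at $(q,h(Y'))$ for every $Y'\in\mathcal Y'$. By induction the final polyhedron is nonempty, a contradiction. Thus $\gamma>cq$. □

**Corollary 3** *Fix $r$ and $\theta\in(0,1)$, and consider a sequence of instances as in Corollary 2. If $z^{LP}-\theta K$ has $r$-row certificates of size polynomial in $K$, then their encodings have dimension $d=\Omega(K/\log K)$.*

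**Proof** Apply Theorem 3 with $\varepsilon=\theta/12$ and a constant $\lambda>1$ for which $z(\lambda)=z^{LP}$. □

**Example 1 (Continued)** In the MIP model, the $m$ inequalities

$$x_{2i-1}+x_{2i}\le\tfrac12(1+y_{2i-1}+y_{2i})$$

are 1-row cuts. Together with $\sum_jy_j\le K$, they give the bound $z^*=5K/6$ at the root, with $d=4K/3$. So Corollary 3 is sharp up to its logarithmic factor. Without auxiliary variables, Corollary 1 shows that even the bound $0.99K$ takes $2^{\Omega(K)}$ leaves for every fixed $r$. □

## 6 Further Research

On the instances of Corollary 2, no improvement in lifting, separating single-row cuts, or branching on the support closes a fixed fraction of a gap of order $K$ with a subexponential tree. The following questions remain.

- What is the right exponent of $\lambda$ in Theorem 1, between $r-1$ and $r+3$?
- On which instances can the trees of Section 4 be built with polynomially many cuts?
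- How much is gained by branching both on the support and on linear forms in $x$?

De Farias and Nemhauser also asked about negative coefficients. Theorem 2 holds for them without change. However, scaling a point and setting some components to zero may then violate $Ax\le b$. An analogue of Theorem 1 would have to account for the sensitivity of the LP to these operations.

## References

[1] N. Alon, "Tools from Higher Algebra," in *Handbook of Combinatorics*, Elsevier, 1995, pp. 1749-1783.

[2] E. Balas, "Disjunctive Programming," *Annals of Discrete Mathematics* 5, 3-51 (1979).

[3] I. Bárány and L. Lovász, "Borsuk's Theorem and the Number of Facets of Centrally Symmetric Polytopes," *Acta Mathematica Academiae Scientiarum Hungaricae* 40, 323-329 (1982).

[4] A. Basu, T. Chen, M. Conforti, and H. Jiang, "Helly Systems and Certificates in Optimization," arXiv:2111.05225.

[5] E.M.L. Beale and J.A. Tomlin, "Special Facilities in a General Mathematical Programming System for Nonconvex Problems Using Ordered Sets of Variables," in *Proceedings of the Fifth International Conference on Operational Research*, Tavistock, 1970, pp. 447-454.

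[6] D. Bienstock, "Computational Study of a Family of Mixed-Integer Quadratic Programming Problems," *Mathematical Programming* 74, 121-140 (1996).

[7] M. Bodur, S. Dash, and O. Günlük, "Cutting Planes from Extended LP Formulations," *Mathematical Programming* 161, 159-192 (2017).

[8] M. Bodur, A. Del Pia, S.S. Dey, M. Molinaro, and S. Pokutta, "Aggregation-Based Cutting-Planes for Packing and Covering Integer Programs," arXiv:1606.08951.

[9] D. Dadush and S. Tiwari, "On the Complexity of Branching Proofs," arXiv:2006.04124.

[10] S. Dash, "Exponential Lower Bounds on the Lengths of Some Classes of Branch-and-Cut Proofs," *Mathematics of Operations Research* 30, 678-700 (2005).

[11] I.R. de Farias, Jr., E.L. Johnson, and G.L. Nemhauser, "Branch-and-Cut for Combinatorial Optimization Problems without Auxiliary Binary Variables," *Knowledge Engineering Review* 16, 25-39 (2001).

[12] I.R. de Farias, Jr. and G.L. Nemhauser, "A Polyhedral Study of the Cardinality Constrained Knapsack Problem," *Mathematical Programming* 96, 439-467 (2003).

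[13] S.S. Dey, Y. Dubey, and M. Molinaro, "Lower Bounds on the Size of General Branch-and-Bound Trees," arXiv:2103.09807.

[14] S.S. Dey and P. Shah, "Lower Bound on Size of Branch-and-Bound Trees for Solving Lot-Sizing Problem," arXiv:2112.03965.

[15] M. Gläser and M.E. Pfetsch, "Sub-Exponential Lower Bounds for Branch-and-Bound with General Disjunctions via Interpolation," arXiv:2308.04320.

[16] D. Haussler and E. Welzl, "Epsilon-Nets and Simplex Range Queries," *Discrete and Computational Geometry* 2, 127-151 (1987).

[17] J. Kim, M. Tawarmalani, and J.-P.P. Richard, "On Cutting Planes for Cardinality-Constrained Linear Programs," *Mathematical Programming* 178, 417-448 (2019).

[18] K. Marton, "A Simple Proof of the Blowing-Up Lemma," *IEEE Transactions on Information Theory* 32, 445-446 (1986).

[19] P. Raghavan and C.D. Thompson, "Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs," *Combinatorica* 7, 365-374 (1987).

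[20] J.P. Vielma, "Embedding Formulations and Complexity for Unions of Polyhedra," *Management Science* 64, 4721-4734 (2018).

[21] H.E. Warren, "Lower Bounds for Approximation by Nonlinear Manifolds," *Transactions of the American Mathematical Society* 133, 167-178 (1968).
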